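# The Price of a Non-negative Target Matrix in Banks of KKL-based Interval Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The target matrix of a Kazantzis-Kravaris/Luenberger (KKL) interval observer is either chosen non-negative or made so by a time-varying change of coordinates. We determine what the second option gains. We consider discrete-time systems on a compact invariant set, with bounded measurement noise, whose state is a Lipschitz function of the last $m$ noise-free outputs. We intersect the boxes of any finite number of observers of order at most $N$, where $3\le N\le m$, and compare the asymptotic width with the one guaranteed by storing $m$ measurements. In the worst case over systems, the best such bank loses a factor of order $m/N$ when time-varying coordinates are allowed. Without them, it loses $\sec^m(\pi/N)\approx\exp(\pi^2m/2N^2)$, up to factors polynomial in $m$. However, the loss returns to order $m/N$ once $N$ exceeds a constant times $\sqrt m\log^3m$. An example exhibits an exponential gap against a single observer of order four.

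## I. Introduction

Interval observers [1] enclose the state between two computed bounds, and their error dynamics must preserve order. For a stable linear system, this can always be arranged by a time-varying change of coordinates [2], [3], or by a constant transformation into a larger space [4]. Several observers can also be run together and their bounds intersected [5].

For nonlinear systems, the KKL approach [6]–[8] maps the state into a stable linear filter of the output. Dinh and Tran [9] run an interval observer on this filter and pull the bounds back; see [10] for linear systems. They point out that, thanks to [3], their target matrix need not be non-negative, unlike that of a concurrent preprint which they discuss.

It is not clear that this freedom is worth anything. The obstructions addressed in [2]–[4] concern a prescribed matrix, whereas a KKL designer chooses the matrix and can avoid inconvenient eigenvalues. Moreover, a delay line is already non-negative. We therefore ask: *how tight are the intervals obtained from all KKL-based observers of a given order together, with and without the change of coordinates?* We have not found this question in the literature.

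Let $m$ be the number of past outputs that determine the state, and let $N$ be the order. We measure the worst-case loss of the best finite bank relative to a delay line of length $m$, with no limit on the number of observers. Theorem 1 shows that the loss is of order $m/N$ with time-varying coordinates. Without them, it grows with $m$ at the exact exponential rate $\sec(\pi/N)$ for each $N\ge3$. The two classes become equivalent up to a constant at $N\approx\sqrt m$, a threshold that we locate up to logarithmic factors.

The proofs borrow several ideas. The polygon argument of Dmitriev and Dynkin [11] locates the eigenvalues of non-negative matrices, and O'Cinneide [12] applied invariant polytopes to the poles of phase-type laws. We turn that argument into a uniform bound on transfer functions, which we use as in the proof of the Kreiss matrix theorem in [14]. The factor $m/N$ has a precedent in the hitting-time bound of Norris, Peres and Zhai [13], which is also attained by a cycle. Finally, the good non-negative banks come from the delta symbol of Duke, Friedlander and Iwaniec [15] in analytic number theory.

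*Notations:* Inequalities and $|\cdot|$ are entry-wise, $\|\cdot\|$ is the $\infty$-norm, and $\mathbf 1$ is a vector of ones. The cyclic permutation matrix of order $p$ is $\mathsf C_p$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We use the observers of [9], with a constant noise bound.

**Definition 1.** Consider
$$x_{k+1}=f(x_k),\qquad y_k=h(x_k)+w_k,\qquad \|w_k\|\le\bar w, \tag{1}$$
where $f$ is a homeomorphism of a compact set $\mathcal X\subset\mathbb R^{n_x}$ and $h:\mathcal X\to\mathbb R^{n_y}$ is continuous. Let $A\in\mathbb R^{n_z\times n_z}$ be Schur and $B\in\mathbb R^{n_z\times n_y}$. Let the matrices $R_k$ and their inverses be bounded, with $M=R_{k+1}AR_k^{-1}$ constant, non-negative and Schur. Put $T(x)=\sum_{j\ge0}A^jBh(f^{-j-1}(x))$. The associated *observer of order $n_z$* is
$$\hat z^\pm_{k+1}=M\hat z^\pm_k+R_{k+1}By_k\pm\bar w\,|R_{k+1}B|\mathbf 1, \tag{2}$$
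initialized so that $\hat z_0^-\le R_0T\le\hat z_0^+$ on $\mathcal X$. It is *static* if $R_k=I$, in which case $A\ge0$.

Since $T\circ f=AT+Bh$, the box $[\hat z_k^-,\hat z_k^+]$ always contains $R_kT(x_k)$. We also need the following variant of [13, Proposition 1.1] for signed sequences.

**Lemma 1.** *Let $A$ be Schur of order at most $N$, let $B$ be a column, and let $V$ be the space of sequences $g_j=v^\top A^jB$, $j\geq0$, with $v$ real. For $g\in V$ and integers $P\ge1$, $l\ge0$,*
$$\sum_{n\ge1}|g_{nP-1+l}|\le\frac NP\sum_{j\ge0}|g_j|.$$

*Proof.* Equip $V$ with the $\ell^1$ norm and let $\mu_j$ be the maximum of $|g_j|$ on its unit ball. The left shift maps this ball into itself, so $\mu_j$ is non-increasing. By Auerbach's lemma, $V$ has a basis of at most $N$ unit vectors $g^{(i)}$ in which every element of the ball has coordinates in $[-1,1]$. Hence $\mu_j\le\sum_i|g^{(i)}_j|$, and $P\sum_{n\ge1}\mu_{nP-1+l}\le\sum_j\mu_j\le N$. ∎

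## II. Main Results

### A. Problem Statement

For $x,x'\in\mathcal X$ and $j\ge0$, write
$$\Delta_j(x',x)=h(f^{-j-1}(x'))-h(f^{-j-1}(x)).$$

**Assumption 1.** The maps $f^{-1}$ and $h$ are Lipschitz on $\mathcal X$, and for some $c_o>0$,
$$\max_{0\le j<m}\|\Delta_j(x',x)\|\ge c_o\|x'-x\|\qquad\forall x,x'\in\mathcal X.$$

This is the Lipschitz backward distinguishability of [8], [9], with index $m$. It implies that two states compatible with the last $m$ measurements are at distance at most $2\bar w/c_o$. This is our benchmark.

**Definition 2.** A *bank of order $N$* is a finite family of observers, each of order at most $N$. Its estimate $\hat{\mathcal X}_k$ is the set of $x\in\mathcal X$ such that $\hat z_k^-\le R_kT(x)\le\hat z_k^+$ for every member. Its *width* is
$$W=\limsup_{k\to\infty}\ \sup_{x_0,\,w}\ \operatorname{diam}\hat{\mathcal X}_k .$$
The *conservatism* of order $N$ is
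$$\kappa(m,N)=\sup\ \frac{c_o}{2\bar w}\ \inf_{\text{banks of order }N}W,$$
where the supremum is over all systems satisfying Assumption 1 and all $\bar w>0$. We define $\kappa^+(m,N)$ in the same way with static observers only.

*Remark 1.* The diameter of $\hat{\mathcal X}_k$ is the longest side of the smallest interval containing it. Any reconstruction that is valid for every point of the boxes contains this interval, including the Lipschitz formula of [9] and those based on decomposition functions. Our lower bounds apply to all of them, and in particular to a single observer with $n_z\le N$. They do not concern estimators that use more information than the boxes. In our upper bounds, the bank may depend on the system and on $\bar w$.

### B. Properties of Static Observers

Let $A\ge0$ be Schur of order at most $N$, let $B$ be a real column, and put $r=(I-A)^{-1}|B|$. The half-width of the box tends to $\bar wr$. If $r_i=0$, then $(A^jB)_i=0$ for all $j$. If $r_i>0$, we call
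$$g_j=(A^jB)_i/r_i,\qquad H(\lambda)=\sum_{j\ge0}g_j\lambda^{-j-1}$$
a *kernel of order $N$* and its (rational) transfer function. Note that $\sum_j|g_j|\le1$. For a bounded real or complex sequence $\Delta$, define the seminorm
$$[\Delta]_N=\sup_g\Big|\sum_{j\ge0}g_j\Delta_j\Big|\le\sup_j|\Delta_j|,$$
where $g$ ranges over these kernels. Since kernels are real, $[\operatorname{Re}\Delta]_N\le[\Delta]_N$.

**Lemma 2.**

*(a) Fix a static bank of order $N$ and $\nu<\bar w$, and let $w_k\equiv0$. For all large $k$, the set $\hat{\mathcal X}_k$ contains every $x'$ such that each component of $\Delta(x',x_k)$ has seminorm at most $\nu$.*

*(b) $\kappa^+(m,N)=\beta:=\sup\{|\Delta_j|:\ j<m,\ \Delta\text{ real and bounded},\ [\Delta]_N\le1\}$.*

*Proof.* (a) Compare (2) with the dynamics of $R_kT$ along the trajectory that reaches $x'$ at time $k$. The initial gaps are non-negative and $M^jR_{k-j}=R_kA^j$. Hence, for any observer fed with noise-free data, $R_kT(x')$ is in the box whenever
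$$\Big|\sum_{j<k}R_kA^jB\,\Delta_j(x',x_k)\Big|\le\bar w\sum_{j<k}M^j|R_{k-j}B|\mathbf 1. \tag{3}$$
In the static case, put $r=(I-A)^{-1}|B|\mathbf 1$. The left side is at most $\nu r+o(1)$, uniformly in $x'$, and the right side tends to $\bar wr$. Rows with $r_i=0$ read $0\le0$. This proves (a).

(b) Suppose $\beta<\infty$ and take $\delta>2\beta\bar w/c_o$. If $\|x'-x\|\ge\delta$, some component of $\Delta(x',x)$ has seminorm greater than $2\bar w$. Thus some static observer fed by that component has $|T_i(x')-T_i(x)|>2\bar wr_i$ for some $i$. The maps $T$ are continuous and these pairs form a compact set, so finitely many observers do this for all pairs, with a uniform margin. The sides of their boxes tend to $2\bar wr_i$ independently of the data. Hence $W\le\delta$, and $\kappa^+\le\beta$.

For the converse, we realize periodic sequences by planar systems. Let $(\Delta_j)_{j\in\mathbb Z}$ be real and $P$-periodic, without $m$ consecutive zeros. Set
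$$\sigma_t=\max_{0\le j<m}|\Delta_{j-t}|,\qquad \xi_t=2\,(t\bmod P)\max_j|\Delta_j|.$$
Let $\mathcal X$ consist of the points $\langle t,a\rangle=(\xi_t,\sigma_ta)$ with $|a|\le1$, and define
$$f\langle t,a\rangle=\langle t+1,a\rangle,\qquad h\langle t,a\rangle=(\xi_{t+1},\,a\Delta_{-1-t}). \tag{4}$$
Then $h(f^{-j-1}\langle t,a\rangle)=(\xi_{t-j},a\Delta_{j-t})$. Assumption 1 holds with $c_o=1$: use the second output for two points with the same $t$, and the first output otherwise.

Now let $b<\beta$, and choose $\Delta$ with $[\Delta]_N<1$ and $\max_{j<m}|\Delta_j|>b$. The following successive changes preserve both inequalities.

1. Multiply $\Delta_j$ by $s^j$, with $s<1$ close to $1$. This does not increase the seminorm, since $(I-sA)^{-1}\le(I-A)^{-1}$.
2. Truncate the sequence far out. The change is uniformly small.
3. Repeat it with a large period $P$. By Lemma 1, the seminorm increases by at most $(N/P)\sum_j|\Delta_j|$, the sum being over one period.
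4. Perturb the zero entries slightly.

Run (4) from $\langle0,0\rangle$ without noise, and take $\bar w=1$. By (a), the estimate of any static bank contains $\langle0,\pm1\rangle$ at all large multiples of $P$. Hence $W\ge2\sigma_0>2b$. ∎

For $N\ge3$, put $\alpha=\pi/N$ and consider the wedge with apex $1$,
$$\Sigma=\{\lambda\in\mathbb C:\ \operatorname{Re}(e^{-\mathrm i\alpha}\lambda)\le\cos\alpha,\ \operatorname{Re}(e^{\mathrm i\alpha}\lambda)\le\cos\alpha\}.$$
By [11], it contains the poles of $H$. We need a bound on $H$ that remains uniform up to its boundary.

**Lemma 3.** *For every kernel of order $N\ge3$, we have $|H(\lambda)|\le\sec^N\alpha\le8$ outside the interior of $\Sigma$.*

*Proof.* Discard the indices with $r_i=0$, and set $\tilde A_{ij}=A_{ij}r_j/r_i$ and $b_i=B_i/r_i$. Since $r=Ar+|B|$, we have $\sum_j\tilde A_{ij}+|b_i|=1$. By continuity, it suffices to treat $\lambda\notin\Sigma$ that is not an eigenvalue and has $|\lambda|\ne1$. The values $H(\lambda)$ are the entries of $v=(\lambda I-\tilde A)^{-1}b$, and $\lambda v=\tilde Av+b$ gives
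$$\lambda v_i\in\mathcal P:=\operatorname{conv}\{-1,1,v_1,v_2,\dots\}\qquad\text{for all }i.$$
If $|\lambda|>1$, this forces $\|v\|\le1$. Otherwise, after conjugating if necessary, $\arg(\lambda-1)=\pi/2+\eta$ with $0<\eta<\alpha$.

Suppose $\|v\|>\sec^N\alpha$. Let $u$ be a vertex of $\mathcal P$ with $|u|>1$. It is one of the $v_i$, so $\mathcal P$ contains $0$, $u$ and $\lambda u$, which are not collinear. Let $u'$ be the next vertex counterclockwise.

The interior angle of $\mathcal P$ at $u$ contains the directions $-u$ and $(\lambda-1)u$. The second is obtained from the first by a clockwise rotation of $\pi/2-\eta$. Therefore the triangle $0,u,u'$ has an angle $\psi\in[\pi/2-\eta,\pi)$ at $u$. If $\theta$ is its angle at $0$, the law of sines gives
$$\frac{|u|}{|u'|}=\cos\theta+\cot\psi\,\sin\theta\le\frac{\cos(\theta-\eta)}{\cos\eta}. \tag{5}$$
In particular, $|u'|\ge|u|\cos\alpha$.

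Start at a vertex of modulus $\|v\|$. This vertex and the next $N$ all have modulus greater than $1$, so they are among the $v_i$ and one of them repeats. Hence $\mathcal P$ has $n\le N$ vertices, (5) holds at each of them, and the angles $\theta$ sum to $2\pi$. By (5), each $\theta-\eta$ lies in $(-\pi/2,\pi/2)$. Multiplying the inequalities and using the concavity of $\log\cos$ yields $\cos\eta\le\cos(2\pi/n-\eta)$. This is impossible, because $\eta<2\pi/n-\eta<\pi/2$.

Finally, $\sec^N(\pi/N)$ decreases with $N$ and equals $8$ at $N=3$. ∎

The next lemma records what cyclic observers reveal about a sequence.

**Lemma 4.** *Let $\Delta$ be bounded with $[\Delta]_N\le1$, and let $G(\lambda)=\sum_j\Delta_j\lambda^j$.*

*(a) If $N\ge3$, then $|\Delta_j|\le e(j+1)\sec^j(\pi/N)$ for all $j$.*

*(b) For $0\le\tau<1$, $0<\epsilon\le1$ and $J=1/(1-\tau)$,*
$$\sum_{n=0}^{N-1}\big|G\big(\tau(1-\epsilon+\epsilon e^{2\pi\mathrm in/N})\big)\big|^2\le J^2+JN/\epsilon .$$

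*(c) For $0\le l<q\le N$, the sequence $(\Delta_{l+qj})_{j\ge0}$ has seminorm of order $\lfloor N/q\rfloor$ at most $1$.*

*Proof.* Take $A=\tau Q$, with $Q$ a stochastic circulant matrix of order $N$, and $B=e_1$. The vector $u=G(A)e_1$ satisfies $|u|\le r$, and $\sum_ir_i=J$. The discrete Fourier transform of $u$ consists of the values $G(\tau\mu)$ at the eigenvalues $\mu$ of $Q$.

(a) We obtain $|G(\tau\mu)|\le J$. As $Q$ varies, $\mu$ covers the convex hull of the $N$th roots of unity, which contains the disc of radius $\cos(\pi/N)$. Apply Cauchy's estimate with $\tau=j/(j+1)$.

(b) Take $Q=(1-\epsilon)I+\epsilon\mathsf C_N$ and $b=\tau\epsilon/(1-\tau+\tau\epsilon)$. Summing a geometric series gives
$$\max_ir_i=\frac1{(1-\tau+\tau\epsilon)(1-b^N)}\le\frac1\epsilon+\frac JN,$$
where we used $(1-b^N)^{-1}\le1+1/(N(1-b))$. By Parseval's identity, the sum in (b) equals $N\sum_i|u_i|^2\le NJ\max_ir_i$.

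(c) Given $(A,B)$ of order at most $N/q$, form the $q\times q$ block matrix $\mathbf A$ with identities on the subdiagonal and $A$ in the upper right corner. It is non-negative and Schur. With $\mathbf B=(B,0,\dots,0)$, the vector $\mathbf A^{l+qj}\mathbf B$ has $A^jB$ in block $l$ and zeros elsewhere, the blocks being numbered from $0$. The kernels of block $l$ give the claim. ∎

### C. Conservatism of the Two Designs

**Theorem 1.** *Let $2\le N\le m$.*

*(i) With time-varying coordinates,*
$$\frac mN\le\kappa(m,N)\le24\,\frac mN .$$

*(ii) With static observers and $N\ge3$,*
$$\frac{\sqrt m}{60N}\sec^m\frac\pi N\le\kappa^+(m,N)\le e\,m\sec^m\frac\pi N .$$

*(iii) There is an absolute constant $C$ such that, if $N\ge C\sqrt m\log^3m$, then*
$$\frac mN\le\kappa^+(m,N)\le C\,\frac mN .$$

In particular, $\kappa^+(m,N)^{1/m}\to\sec(\pi/N)$ as $m\to\infty$. The ratio $\kappa^+/\kappa$ is bounded in the range of (iii). For $3\le N\le\sqrt{m/\log m}$, it is at least $e^{4m/N^2}/1440$, because $\log\sec\alpha\ge\alpha^2/2$.

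*Proof.* *Lower bound in (i).* Use system (4) with $P=m$, where $\Delta_j=1$ if $j\equiv-1\pmod m$ and $\Delta_j=0$ otherwise. Thus $\sigma_t=1$, and the sensor of $a$ works once every $m$ steps. Take $\bar w=N/m$ and run the system from $\langle0,0\rangle$ without noise.

Fix an observer, and let $B_2$ be the second column of its matrix $B$. For a row $i$ and a multiple $k$ of $m$, put $g_j=(R_kA^jB_2)_i$. These sequences lie in a fixed space $V$ as in Lemma 1, on which the powers of the left shift tend to zero in norm. Therefore
$$\Big|\sum_{j<k}g_j\Delta_j\Big|\le\frac Nm\sum_{j\ge0}|g_j|\le(1+o(1))\,\bar w\sum_{j<k}|g_j| .$$
Since $|g_j|\le(M^j|R_{k-j}B_2|)_i$, condition (3) holds for $x'=\langle0,a\rangle$, any fixed $|a|<1$ and all large such $k$. Every bank thus has $W\ge2=2\bar w\,m/N$.

*Upper bound in (i).* Let $q=\lfloor N/2\rfloor\ge N/3$ and $s=e^{-1/m}$. On $\mathbb C^q\cong\mathbb R^{2q}$, take
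$$A=se^{\mathrm i\theta}\mathsf C_q,\qquad B=e_1,\qquad R_k=e^{-\mathrm ik\theta}I,$$
so that $M=s\mathsf C_q$. Feed this observer with one output, whose difference sequence is $\Delta$. The complex coordinates of $T(x')-T(x)$ are
$$F_l(\theta)=\sum_{j\equiv l\ (\mathrm{mod}\ q)}s^je^{\mathrm ij\theta}\Delta_j .$$
In each complex coordinate, the box has a diagonal of length at most
$$\frac{2\sqrt2\,\bar w}{1-s^q}+o(1)\le17\,\bar w\,\frac mN+o(1).$$
The numbers $s^j\Delta_j$ are Fourier coefficients of the $F_l$. So, for a suitable output, some $l$ and $\theta$ give $|F_l(\theta)|\ge c_o\|x'-x\|/e$. Since $48/e>17$, the compactness argument of Lemma 2(b) yields a bank with $W\le48\,\bar wm/(Nc_o)$.

*Proof of (ii).* The upper bound follows from Lemmas 2(b) and 4(a). For the lower bound, define $F$ and $\Delta$ by
$$F(\lambda)=\exp\Big(m\Big(\frac{e^{-\mathrm i\alpha}\lambda}{\cos\alpha}-1\Big)\Big),\qquad F'(\lambda)=\sum_j\Delta_j\lambda^j .$$
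Then $|F|\le1$ on $\Sigma$. From $m!\le e\sqrt m\,(m/e)^m$, we get
$$|\Delta_{m-1}|=m\,\frac{m^me^{-m}}{m!}\sec^m\alpha\ge\frac{\sqrt m}e\sec^m\alpha .$$

Let $g$ be any kernel of order $N$. By Lemma 3, we may integrate over the boundary of $\Sigma\cap\{|\lambda|\le R\}$, with $R$ large:
$$\sum_jg_j\Delta_j=\frac1{2\pi\mathrm i}\oint F'H\,d\lambda=-\frac1{2\pi\mathrm i}\oint FH'\,d\lambda .$$
The circular part tends to zero as $R\to\infty$, since $H'=O(R^{-2})$ there. On each of the two rays of $\partial\Sigma$, the functions $\operatorname{Re}H$ and $\operatorname{Im}H$ are real rational functions of degree at most $2N$, with values in $[-8,8]$. Each therefore has total variation at most $32N$. It follows that $[\Delta]_N\le128N/(2\pi)\le21N$.

Multiply $\Delta$ by a unimodular constant to make $\Delta_{m-1}$ real, and take real parts. Lemma 2(b) and $21e<60$ give the result.

*Proof of (iii).* The lower bound follows from (i). The upper bound is proved in the Appendix. ∎

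*Remark 2.* For $m\ge4$, we have $\kappa^+(m,2)=\infty$. This covers non-negative diagonal targets of any dimension, such as the one in the example of [9]. Indeed, non-negative matrices of order two have real eigenvalues. Cramer's rule applied to $\tilde A$ gives $|H|\le C\eta^{-2}$ on the curve at distance $\eta\le1$ from $[-1,1]$. The Taylor coefficients of $e^{\mathrm i\lambda/\eta}$ thus satisfy $[\Delta]_2\le C\eta^{-2}$, while $|\Delta_3|=\eta^{-3}/6$. Let $\eta\to0$.

## III. An Illustrative Example

An exponential gap already occurs for linear oscillators with a polynomial output, and a single time-varying observer realizes it. On $\mathcal X=\{(u,v)\in\mathbb C^2:|u|\le1,\ |v|=1\}$, consider
$$u_{k+1}=e^{\mathrm i\pi/N}u_k,\qquad v_{k+1}=e^{\mathrm i\pi/m}v_k,\qquad h(u,v)=\big(v,\ (\operatorname{Im}v)^{2L}u\big). \tag{6}$$
The second oscillator periodically hides the first one from the sensor.

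**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge3$ and $L=\lfloor cm/N^2\rfloor\ge1$. For system (6) and every $\bar w>0$, one observer of order four has $W\le C\sqrt L\,\bar w$, whereas every static bank of order $N$ has $W\ge\min\{2,\ e^{2L}\bar w/4\}$.*

*Proof.* Write $v=e^{\mathrm i\varphi}$, $\alpha=\pi/N$, $s=e^{-1/m}$, and
$$\sin^{2L}\varphi=\sum_{|n|\le L}\chi_ne^{2\mathrm in\varphi},\qquad\chi_n=(-1)^n4^{-L}\binom{2L}{L+n}.$$
On $\mathbb C^2$, take
$$A=\operatorname{diag}(0,se^{\mathrm i\alpha}),\quad B=\operatorname{diag}(e^{\mathrm i\pi/m},(1-s)e^{\mathrm i\alpha}),\quad R_k=\operatorname{diag}(1,e^{-\mathrm ik\alpha}).$$
Then $M=\operatorname{diag}(0,s)$, the sides of the box are at most $C\bar w+o(1)$, and $T(u,v)=(v,\sigma(\varphi)u)$ with
$$\sigma(\varphi)=(1-s)\sum_{j\ge0}s^j\sin^{2L}\Big(\varphi-\frac{(j+1)\pi}m\Big).$$
For small $c$ we have $L\le m/2$. The first $m$ terms then give $\sigma\ge(1-s)s^m\,m\chi_0\ge1/(C\sqrt L)$. For $n\neq0$, the coefficient of $e^{2\mathrm in\varphi}$ in $\sigma$ has modulus
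$$\frac{(1-s)|\chi_n|}{|1-se^{-2\pi\mathrm in/m}|}\le\frac{C|\chi_n|}{|n|}.$$
As $\sum_n|\chi_n|=1$, we get $|\sigma'|\le C$. Thus $T^{-1}$ is $C\sqrt L$-Lipschitz on $T(\mathcal X)$, which proves the first claim.

Next, run (6) from $(0,1)$ without noise. At times $k\in2m\mathbb N$, the difference sequence between $(u,1)$ and the true state is zero for the first output. For the second, it is
$$\Delta_j=u\,e^{-\mathrm i(j+1)\alpha}\sin^{2L}\frac{(j+1)\pi}m .$$
For a kernel $g$ of order $N$, put $\hat g(\theta)=H(e^{\mathrm i\theta})$. Then
$$\sum_jg_j\Delta_j=u\sum_{|n|\le L}\chi_n\,\hat g(\alpha+2\pi n/m).$$
Up to the factor $\pm4^{-L}u$, this is a finite difference of order $2L$ and step $2\pi/m$. For small $c$, its nodes lie in $[3\alpha/4,5\alpha/4]$.

For $\theta$ in this interval, $\operatorname{Re}(e^{-\mathrm i\alpha}e^{\mathrm i\theta})-\cos\alpha\ge1/(CN^2)$. By Lemma 3, $\hat g$ is analytic and bounded by $8$ within distance $1/(CN^2)$ of the interval. Cauchy's estimate for $\hat g^{(2L)}$ gives, for small $c$,
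$$[\Delta]_N\le8|u|\,(CLN^2/m)^{2L}\le8|u|\,e^{-2L}.$$
By Lemma 2(a), every $(u,1)$ with $|u|<\min\{1,e^{2L}\bar w/8\}$ lies in $\hat{\mathcal X}_k$ for all large such $k$. ∎

## IV. Conclusion

For banks of KKL-based interval observers, time-varying coordinates remove an exponential worst-case loss when the order is well below $\sqrt m$. They gain only a constant factor when the order is somewhat above it. Two questions remain open: the exact order of $\kappa^+$ in the logarithmic window around $\sqrt m$, and the number of observers that a near-optimal bank needs.

## Appendix

We prove the upper bound in Theorem 1(iii). The idea is to write a single sample as an average of periodic combs of period about $N$, minus corrections. Each correction is smooth along an arithmetic progression, so it can be read by slowly rotating cycles.

Let $K=\lceil C_1\log^2m\rceil$, where $C_1$ is a large absolute constant on which $c$ and $C$ below do not depend. By enlarging the constant in (iii), we may assume that $m$ is large and
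$$K^3m\le N^2,\qquad N\le m. \tag{7}$$
Let $\Delta$ be real and bounded with $[\Delta]_N\le1$, extended by zero to $j<0$. Fix $0\le j_0<m$ and $s=e^{-1/m}$. By Lemma 2(b), it suffices to show that $|\Delta_{j_0}|\le Cm/N$. By (7), $\sec(\pi/N)\le e^{1/(4m)}$, so Lemma 4(a) gives the rough bound
$$\sum_js^{j/2}|\Delta_j|\le Cm^2. \tag{8}$$

*Step 1: the delta symbol.* Let
$$\Phi(x)=\exp\Big(-\frac1{x-1/2}-\frac1{1-x}\Big)\ \text{ on }(1/2,1),\qquad\Phi=0\ \text{ elsewhere}.$$
This standard bump function satisfies $|\Phi^{(\nu)}|\le C^{\nu+1}(\nu!)^2$ for all $\nu$. Let $\omega(d)$, $d\in\mathbb Z$, be proportional to $\Phi(d/N)$ and have sum $1$. The identity of [15] reads
$$\sum_{q\ge1,\ q\mid n}\big(\omega(q)-\omega(|n|/q)\big)=\begin{cases}1,&n=0,\\0,&n\ne0.\end{cases}$$
For $n\ne0$, it follows by exchanging $q$ and $|n|/q$. Multiplying by $s^{j_0+n}\Delta_{j_0+n}$ and summing over $n$, we obtain
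$$s^{j_0}\Delta_{j_0}=\sum_q\omega(q)\sum_{j\equiv j_0\ (\mathrm{mod}\ q)}s^j\Delta_j-\sum_{q\ge1}S_q, \tag{9}$$
where
$$S_q=\sum_{d\in\mathbb Z}\omega(|d|)\,s^{j_0+qd}\Delta_{j_0+qd}.$$
For $N/2\le q\le N$, apply Lemma 4(c) and the first-order kernel with $A=s^q$. This bounds the inner sum in (9) by $1/(1-s^q)\le4m/N$. It remains to bound $\sum_q|S_q|$.

*Step 2: large $q$.* If $q>2m/N$, the terms of $S_q$ with $d<0$ vanish, and the others have $j_0+qd\ge qN/2$. By (8), $|S_q|\le Cm^2e^{-qN/(4m)}$. The indices $q>Km/N$ thus contribute at most $Cm^3e^{-K/4}\le C$.

*Step 3: a contour integral.* Fix $q\le Km/N$ and put $p=\lfloor N/q\rfloor$. By (7), we have $p\ge K^2$, $p\ge N/(2q)$ and $q\le m$. Write $j_0=l+qi_0$ with $0\le l<q$, and set
$$\tau=s^{q/2},\qquad G(\lambda)=\sum_{j\ge0}\Delta_{l+qj}\lambda^j,\qquad U(z)=\sum_d\omega(|d|)\,\tau^dz^{-d}.$$
When $q>2m/N$, we keep only $d>0$ in $U$. For any contour in the closed unit disc that winds once around $0$, Cauchy's formula gives
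$$S_q=\frac{s^l\tau^{i_0}}{2\pi\mathrm i}\oint G(\tau z)\,U(z)\,z^{-i_0-1}\,dz. \tag{10}$$
By (8), $|G(\tau z)|\le Cm^2$ on this disc.

We claim that for $z=\varrho e^{\mathrm i\theta}$, with $|\theta|\le\pi$ and $1-C/N\le\varrho\le1$,
$$|U(z)|\le C\,e^{-qN/(8m)}\,e^{-c\sqrt{N|\theta|}}. \tag{11}$$
Put $\gamma=qN/(2m)$. Up to a factor of order $1/N$, the coefficient of $e^{-\mathrm id\theta}$ in $U$ is the value at $x=d/N$ of $\Phi(|x|)e^{-\gamma x}\varrho^{-Nx}$. Either $\gamma\le1$, or only $x\ge1/2$ is kept. In both cases, Leibniz's rule and $\gamma^ne^{-\gamma/4}\le4^nn!$ bound the $\nu$th derivative of this function by $C^{\nu+1}(\nu!)^2e^{-\gamma/4}$. Summing by parts $\nu\le N$ times gives
$$|U(z)|\le C^{\nu+1}(\nu!)^2e^{-\gamma/4}(N|\theta|)^{-\nu}.$$
The choice $\nu=\lfloor c\sqrt{N|\theta|}\rfloor$ proves (11).

*Step 4: averaging over contours.* For each integer $n$ with $K\le n<2K$, consider the segment
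$$z_n(\epsilon)=1-\epsilon+\epsilon e^{2\pi\mathrm in/p},\qquad0\le\epsilon\le1/q .$$
Let $\Gamma_n$ consist of this segment, its complex conjugate, and the arc centered at $0$ that joins their far ends through the negative axis.

Since $|z_n|^2=1-4\epsilon(1-\epsilon)\sin^2(\pi n/p)$, we have $0\le1-|z|\le CK^2q/N^2$ on $\Gamma_n$. By (7) and $i_0\le m/q$, it follows that $|z|\ge1-C/N$ and $|z|^{-i_0-1}\le C$ there. Moreover, $2\pi n/p\le\pi/2$, so
$$\arg z_n(\epsilon)\ge c\,\epsilon K/p,\qquad|z_n'(\epsilon)|\le CK/p .$$

On the arc we have $N|\theta|\ge cK$. For $C_1$ large, $m^2e^{-c\sqrt K}\le1$, so the arc contributes at most $Ce^{-qN/(8m)}$ to (10). The two segments obey the same bound, since $G$ and $U$ have real coefficients. Averaging (10) over the $K$ contours and using (11), we find
$$|S_q|\le Ce^{-qN/(8m)}\left(1+\int_0^{1/q}\frac{K/p}{(1+\epsilon KN/p)^2}\cdot\frac1K\sum_{n=K}^{2K-1}|G(\tau z_n(\epsilon))|\,d\epsilon\right).$$

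By Lemma 4(c), we may apply Lemma 4(b) to $G$ with order $p$ and $J=1/(1-\tau)\le4m/q$. The Cauchy–Schwarz inequality then bounds the average over $n$ by $K^{-1/2}(J+\sqrt{Jp/\epsilon})$. With $\xi=\epsilon KN/p$ and $\mu=m/N\ge1$, the integral is at most
$$\frac1N\int_0^\infty\frac{J/\sqrt K+\sqrt{JN/\xi}}{(1+\xi)^2}\,d\xi\le C\left(\frac\mu{q\sqrt K}+\sqrt{\frac\mu q}\right).$$
Finally,
$$\sum_{q\le K\mu}|S_q|\le C\sum_{q\le m}e^{-q/(8\mu)}\left(1+\frac\mu{q\sqrt K}+\sqrt{\frac\mu q}\right)\le C\mu\left(1+\frac{\log m}{\sqrt K}\right)\le C\mu .$$
Together with (9), Step 2 and $s^{j_0}\ge1/e$, this gives $|\Delta_{j_0}|\le Cm/N$. ∎
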